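\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact approximation orders for norm constrained neural networks with an application to regression}
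\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast ReLU networks with a fixed norm budget can approximate smooth functions. Jiao, Wang and Yang approximate $x^2$ on $[0,1]$ with width $W$, norm $3$ and error $O(W^{-2})$. We prove that, for every budget $K\ge 3$, the optimal error is of order $W^{-2\lfloor K/3\rfloor}$ at each sufficiently large fixed depth, and that the exponent is the same for all larger depths $W^{o(1)}$. Thus the order of their construction cannot be improved with any norm below $6$, and it jumps by two at each multiple of $3$. We find the corresponding thresholds for a class of convex targets and, when the biases are not constrained, for all smooth univariate targets. The lower bound comes from a martingale representation of the derivative of a network. As an application, we show that the norm selected by regularized least squares converges to one of the thresholds.
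\end{abstract}

\section{Introduction}

The square function is the basic building block in the approximation theory of deep ReLU networks. Yarotsky \cite{yarotsky} approximated it with an error that is exponentially small in the depth, and derived from this the approximation of products and of smooth functions. With width $W$ and depth $L$ one can reach the error $W^{-cL}$ \cite{lu}, and counting linear pieces shows that only the constant $c$ can be improved \cite{yarotsky,safran}. Analytic targets are treated in \cite{lai}. None of these results fixes a budget for the norm of the weights.

For large networks, however, it is such a norm that controls generalization \cite{neyshabur,golowich}. This led Jiao, Wang and Yang \cite{jwy} to study the class $\NN(W,L,K)$, in which a product of the norms of the layers is at most $K$. Their bounds for H\"older classes were improved by Yang and Zhou \cite{yangzhou} and by Maiale \cite{maiale}, and were extended to other activations \cite{mtd} and to Sobolev norms \cite{liyang}. The construction in \cite{jwy} starts from a shallow network of norm $3$ that approximates $x^2$ with error $1/(2W^2)$. Remark 3.4 of that paper compares it with Yarotsky's network, which converges much faster but has unbounded norm. It is natural to ask what lies between the two, that is, how much norm a given order of convergence requires.

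In this paper, we answer this question exactly. Let $K\ge3$ and $J=\lfloor K/3\rfloor$. We show that, for all sufficiently large $W$ and $L$,
\begin{equation}\label{intro}
W^{-2J}L^{-C}\ \lesssim\ \inf_{\phi\in\NN(W,L,K)}\|x^2-\phi\|_{L^\infty([0,1])}\ \lesssim\ (WL)^{-2J},
\end{equation}
where $C$ and the implied constants depend only on $K$. The optimal order in the width is therefore a step function of the budget, and its values are even integers. At fixed depth, raising the norm from $3$ to $5.99$ gains at most a constant factor, while norm $6$ gives the error $W^{-4}$. For a general smooth target $f$, each further factor $W^{-2}$ has the price $\int_0^1(1+x)|f''(x)|\,dx$. We locate the thresholds exactly when $f$ is convex and nondecreasing with $f(0)\le0$, and to within one step for all $f$. If the biases are left out of the norm, we locate them exactly for all $f$.

The closest earlier results concern networks of unlimited width. For shallow univariate networks, the least norm of a representation is governed by the total mass of $f''$ \cite{savarese}, with a weight when the biases are penalized \cite{boursier}. Nakhleh and Nowak \cite{nakhleh} proved that depth enlarges the univariate unit ball by at most a constant factor. These results describe which functions can be approximated, rather than how fast. Arguments that only see the closed convex hull of the class, such as the two lower bound methods of \cite{jwy}, cannot give \eqref{intro}, because this hull contains $x^2$ once $K\ge3$. Counting linear pieces does not see the norm. Our proof shows instead that a network which converges faster than $W^{-2J}$ has to produce the curvature of the target $J+1$ times and cancel it $J$ times.

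As an application, we consider the regularized least squares problem of \cite[Section 4.1]{jwy}. For the target $x^2$, we show that the norm of the fitted network converges to a multiple of $3$, which is determined by the growth of the width.

Section \ref{sec:nn} recalls the network class and sets up a calculus for the norm. Section \ref{sec:approx} states and proves the approximation bounds. The application is given in Section \ref{sec:app}, and Section \ref{sec:conclusion} lists the questions that remain open.

\subsection{Notation}

We write $\bN=\{1,2,\dots\}$, $\bN_0=\bN\cup\{0\}$ and $\sigma(x)=\max\{x,0\}$. The norm of $L^p([0,1])$ is $\|\cdot\|_p$, and $\TV(\psi)$ is the total variation of a function or of a finite sequence. For a matrix, $\|A\|$ is the largest $1$-norm of a row. The relations $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le CY$ for a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants never depend on $W$ or $L$.

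\section{Neural networks with norm constraints}\label{sec:nn}

A network of depth $L$ with parameters $\theta$ computes
\[
\phi_0(x)=x,\qquad \phi_{\ell+1}(x)=\sigma(A_\ell\phi_\ell(x)+b_\ell)\quad(0\le\ell<L),\qquad \phi_\theta(x)=A_L\phi_L(x).
\]
Following \cite{jwy}, we let $\NN(W,L,K)$ be the set of real-valued functions computed in this way with at most $W$ neurons in each hidden layer and
\[
\kappa(\theta):=\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K.
\]
By \cite[Proposition 2.4]{jwy}, each such function has a parameterization with
\begin{equation}\label{normalized}
\|A_L\|\le K,\qquad \|(A_\ell,b_\ell)\|\le1\quad(0\le \ell<L).
\end{equation}
The input is a scalar $x\in[0,1]$, except in Corollary \ref{multi}.

Since we are looking for exact thresholds, our constructions must not lose constant factors in the norm. We describe them in the following form.

\begin{definition}[Programs]
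A program of length $q$ and breadth $n$ is a list of expressions $g_1,\dots,g_q$ of the form
\[
g_j=\ell+\sum_{i=1}^n a_i\,\sigma\big(\ell_{i,0}-\sigma(\ell_{i,1})-\sigma(\ell_{i,2})\big),
\]
where $\ell$ and the $\ell_{i,k}$ are linear combinations, possibly zero, of $x,1,g_1,\dots,g_{j-1}$. Its output is $g_q$. The cost of an expression is defined by
\[
\cost(x)=\cost(1)=1,\qquad \cost\Big(\sum_i a_ig_i\Big)=\sum_i|a_i|\cost(g_i),\qquad \cost(\sigma(g))=\cost(g).
\]
\end{definition}

Inside a program, $|z|$ abbreviates $\sigma(z)+\sigma(-z)$. The cost is the path norm, and the rescaling at the end of the next proof goes back to \cite{neyshabur}.

\begin{proposition}\label{program}
For each $q$ there is $C_q$ with the following property. If $W,L\ge C_q$, then the output of any program of length $q$, breadth $n\le WL/C_q$ and cost at most $K$ agrees on $[0,1]$ with a member of $\NN(W,L,K)$.
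\end{proposition}

\begin{proof}
Separating the coefficients by sign, write inductively $g_j=g_j^+-g_j^-$, where $g_j^\pm$ are nonnegative combinations of $x$, $1$, the earlier $g_i^\pm$ and the $n$ outer ReLU terms. Then $\cost(g_j^+)+\cost(g_j^-)=\cost(g_j)$. Reserve $2q+2$ neurons in each layer for $x$, $1$ and the partial sums of the $g_j^\pm$. These quantities are nonnegative on $[0,1]$, so they pass through a layer with no change in value or cost. If $W\ge4q+8$, the other neurons evaluate $\lceil W/4\rceil$ terms in two layers, and a third layer adds them to the partial sums. Hence $3q(4n/W+1)+1$ layers suffice, which is at most $L$ when $C_q$ is large. The remaining layers copy the result.

Neurons of cost zero vanish and can be dropped. Divide every other neuron by its cost and multiply its outgoing weights by the same number. Each hidden row, including its bias, now has $1$-norm one, and the output row has $1$-norm $\cost(g_q)$.
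\end{proof}

We also use the homogeneous version of a program. Let $g(t)$ be the output of a program with input $t$, and write $\cost(g)=\alpha(g)+\beta(g)$, where $\alpha(g)$ is the contribution of $t$ and $\beta(g)$ that of the constant $1$. Substituting expressions $y$ for $t$ and $w$ for $1$ gives an expression $\widehat g(y,w)$ with
\begin{equation}\label{homog}
\widehat g(wt,w)=w\,g(t)\quad(w\ge0),\qquad \cost(\widehat g(y,w))=\alpha(g)\cost(y)+\beta(g)\cost(w).
\end{equation}

\section{Approximation of smooth functions}\label{sec:approx}

For $f\in C^2([0,1])$, we study the error
\[
\cE_p(f;W,L,K):=\inf_{\phi\in\NN(W,L,K)}\|f-\phi\|_p .
\]
It is governed by the three numbers
\[
B:=|f(0)|+|f'(0)|,\qquad V:=\int_0^1(1+x)|f''(x)|\,dx,\qquad T:=\frac{B+V+|f'(1)|+|f(1)-f'(1)|}{2}.
\]
The following theorem is our main result.

\begin{theorem}\label{main}
Suppose that $f\in C^2([0,1])$ is not affine.
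\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Let $J\in\bN$, $f\in C^{2J}([0,1])$ and $K\ge B+JV$. There is $c>0$ such that, for all $W,L\ge c$,
\[
\cE_\infty(f;W,L,K)\lesssim (WL)^{-2J}.
\]
\item Let $J\in\bN_0$ and $0<K<T+JV$. There is $C\ge0$ such that, for all $W,L\in\bN$,
\[
\cE_1(f;W,L,K)\gtrsim W^{-2J}L^{-C}.
\]
If $J=0$, one can take $C=0$.
\end{enumerate}
All constants depend only on $f$, $J$ and $K$.
\end{theorem}

To compare the two conditions, consider the slope and the intercept of the tangent line,
\[
D_1g:=g',\qquad D_2g:=g-xg'.
\]
Since $(D_1f)'=f''$ and $(D_2f)'=-xf''$, we have $V=V_1+V_2$ and $T=T_1+T_2$, where
\[
V_k:=\int_0^1|(D_kf)'|\,dx,\qquad T_k:=\tfrac12\big(|D_kf(0)|+V_k+|D_kf(1)|\big).
\]
The numbers $|D_kf(0)|$ and $|D_kf(1)|$ differ by at most $V_k$, so $B\le T\le B+V$. Hence, for every smooth non-affine $f$ and $K\ge B+V$, the optimal order in $W$ lies between $2\lfloor (K-B)/V\rfloor$ and the next even integer. If $f$ is convex and nondecreasing with $f(0)\le0$, then $D_1f$ and $-D_2f$ are nonnegative and nondecreasing. In this case $T=B+V$, and the two conditions match.

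\begin{corollary}\label{exact}
Let $f\in C^\infty([0,1])$ be convex, nondecreasing and not affine, with $f(0)\le0$. Let $K\ge B+V$ and $J=\lfloor (K-B)/V\rfloor$. Then, for $1\le p\le\infty$ and all sufficiently large $W$ and $L$,
\begin{equation}\label{twosided}
W^{-2J}L^{-C}\lesssim\cE_p(f;W,L,K)\lesssim(WL)^{-2J}.
\end{equation}
\end{corollary}

For $f(x)=x^2$ we have $B=0$ and $V=3$, which gives \eqref{intro}. For $x^r$ with an integer $r\ge2$ the order is $2\lfloor K/(2r-1)\rfloor$, and for $e^x-1$ it is $2\lfloor (K-1)/e\rfloor$.

\subsection{Upper bounds}

We start from the expansion of a parabola in sawtooth functions. This expansion is due to Yarotsky \cite{yarotsky}, and a version for wide networks appears in \cite{lu}. We arrange it so that each level costs slightly less than one unit. The small saving is what allows us to reach the thresholds themselves.

\begin{lemma}\label{parabola}
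Let $r\in\bN$ and let $m\ge3$ be odd. There is a program of length at most $2r+1$ and breadth $m$ whose output $q_r$ satisfies $q_r(0)=0$,
\[
|q_r(t)-t(1-t)|\le \tfrac14m^{-2r}\quad(0\le t\le\tfrac12),\qquad \alpha(q_r)=r\Big(1-\frac1m\Big),\qquad \beta(q_r)\le r.
\]
\end{lemma}

\begin{proof}
Write $m=2n+1$, $h_j=m^{-j}$, $\tau_j=\dist(t,h_j\bZ)$ and $e_j=\tau_j(h_j-\tau_j)$. On $[0,\frac12]$ we have $\tau_0=t$ and $e_0=t(1-t)$. Since $\tau_{j+1}=\dist(\tau_j,h_{j+1}\bZ)$ and $0\le\tau_j\le(n+\frac12)h_{j+1}$,
\begin{align}
\tau_{j+1}&=\sigma(\tau_j-nh_{j+1})+\sum_{i=1}^n\sigma\Big(\tfrac12h_{j+1}-\big|\tau_j-(i-\tfrac12)h_{j+1}\big|\Big),\label{fold}\\
e_j-e_{j+1}&=2h_{j+1}\sum_{i=1}^n\big(ih_{j+1}-\sigma(ih_{j+1}-\tau_j)\big).\label{level}
\end{align}
To check \eqref{level}, regard both sides as functions of $\tau_j$. They vanish at zero and have slope $2(n-i)h_{j+1}$ between $ih_{j+1}$ and $(i+1)h_{j+1}$. Let $q_r$ be the sum of \eqref{level} over $0\le j<r$. Then $q_r=e_0-e_r$, and $0\le e_r\le h_r^2/4$.

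By \eqref{fold}, $\alpha(\tau_j)=m^j$ and
\[
\beta(\tau_{j+1})=m\beta(\tau_j)+(n^2+\tfrac32n)h_{j+1}\le m\beta(\tau_j)+\tfrac13m^2h_{j+1}.
\]
It follows that $h_j\beta(\tau_j)\le\frac13\sum_{i\ge0}h_i^2\le\frac12$. The right side of \eqref{level} therefore has $\alpha=2nh_{j+1}m^j=1-1/m$ and $\beta\le h_j\beta(\tau_j)+2n(n+1)h_{j+1}^2\le1$.
\end{proof}

For higher powers, a bounded cost is enough.

\begin{lemma}\label{powers}
Let $J\ge2$, $3\le p\le2J-1$, and let $m\ge3$ be odd. There is a program of breadth $m$, with length and cost bounded in terms of $J$, whose output $P_p$ satisfies $P_p(0)=P_p(1)=0$ and $|P_p(t)-(t^p-t)|\lesssim m^{-2J}$ on $[0,1]$.
\end{lemma}

\begin{proof}
The function $Q(z)=8|z|-64q_J(|z|/8)$ approximates $z^2$ on $[-4,4]$ with error at most $16m^{-2J}$. Hence $(Q(z+t)-Q(z-t))/4$ approximates $zt$ with error at most $8m^{-2J}$ for $|z|\le2$ and $t\in[0,1]$. Starting from $z=t$ and multiplying $p-1$ times, we approximate $t^p$ with error at most $8pm^{-2J}\le1$. In particular, all intermediate values stay in $[-2,2]$. Subtract from the result its affine interpolant at $0$ and $1$.
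\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Upper bound)]
Let $m\ge3$ be odd and let $M\ge m$ be an integer. Put $z_i=i/M$, let $H_i$ be the nodal hat functions of this grid, and let $\Pi f$ be the piecewise linear interpolant of $f$. Evaluating $f(x)=f(0)+f'(0)x+\int_0^1\sigma(x-b)f''(b)\,db$ at the nodes gives
\[
\Pi f(x)=f(0)+f'(0)x+\sum_{i=0}^{M-1}\Big(\int_0^1H_if''\,db\Big)\sigma(x-z_i).
\]
Since $\sum_i(1+z_i)H_i(b)\le1+b$, this expression costs at most $B+V$. Its error is $O(M^{-2})$, so the case $J=1$ follows from Proposition \ref{program}.

Let $J\ge2$. On the cell $[z_i,z_{i+1}]$, with $t=Mx-i$, Taylor's formula gives
\begin{equation}\label{taylor}
f-\Pi f=\sum_{p=2}^{2J-1}\gamma_{i,p}M^{-p}(t^p-t)+O(M^{-2J}),\qquad\gamma_{i,p}=\frac{f^{(p)}(z_i)}{p!}.
\end{equation}
We split the term of degree $p$ into four parts. Choose a sign $\pm$ and a parity, select the cells whose index has this parity, and put $w_i=\sigma(\pm\gamma_{i,p})$. The corresponding part equals $\pm w_iM^{-p}(t^p-t)$ on the selected cells and vanishes elsewhere.

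Suppose first that $p\ge3$. Let $(y,w)=(w_it,w_i)$ on the selected cells. Put $(y,w)=(0,0)$ at the midpoints of the other cells, and at $0$ and $1$ if they are not yet covered, and interpolate linearly. On an unselected cell, $(y,w)$ is a nonnegative multiple of $(0,1)$ or of $(1,1)$, so $\widehat P_p(y,w)=0$ there. By \eqref{homog}, $\pm M^{-p}\widehat P_p(y,w)$ approximates the part with error $O(m^{-2J})$. The functions $y$ and $w$ are bounded and have $O(M)$ breakpoints and slopes $O(M)$. Written as combinations of $1$ and of functions $\sigma(x-b)$, they cost $O(M^2)$. So this part costs $O(1/M)$.

For $p=2$, take
\[
y=\sum_{i\text{ selected}}w_i\,\sigma\big(\tfrac12-|Mx-i-\tfrac12|\big).
\]
Let $w$ be the continuous function that equals $w_i$ on the selected cells, is affine between them, and is constant on an unselected end cell. Since $f''$ is Lipschitz, $w$ has bounded slopes and costs $O(M)$. We have $y=w_i\min\{t,1-t\}$ on the selected cells and $y=0$ elsewhere. Hence $\mp M^{-2}\widehat q_{J-1}(y,w)$ approximates the part with error $O(M^{-2}m^{-2J+2})$. The costs of the four functions $y$ add up to
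\[
\sum_{i=0}^{M-1}\tfrac12|f''(z_i)|\big(2M(1+z_i)+\tfrac32\big)=M^2V+O(M).
\]
By \eqref{homog} and Lemma \ref{parabola}, the four quadratic parts together cost $(J-1)(1-1/m)V+O(1/M)$.

Adding all parts to $\Pi f$, we obtain a program of bounded length, breadth $O(M)$ and error $O(m^{-2J})$, whose cost is at most
\[
B+JV-\frac{(J-1)V}{m}+\frac{C_1}{M}.
\]
Here $C_1>0$ depends only on $f$ and $J$. With $M=\lceil C_1/V\rceil m$, the cost is at most $B+JV$. Proposition \ref{program} allows us to take $m\asymp WL$.
\end{proof}

\subsection{Lower bounds}

The proof has three parts. We first write the derivative of a network as $K$ times the expectation of a signed indicator function of a random interval, so that the budget pays for the jumps at the ends of this interval. We then show that jumps which at some layer lie where the derivative is small cancel each other at coarse resolution. The other jumps are confined to few points. Finally, we use these two facts to sort the jumps into $J+1$ generations and to charge each generation separately.

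The reading of normalized weights as a Markov chain is due to Barron and Klusowski \cite{barron}. We combine it with the observation that a ReLU acts on derivatives as a random monotone change of variable.

\begin{proposition}[Martingale representation]\label{representation}
Let $\phi\in\NN(W,L,K)$ with $K>0$. There are $p_1,p_2\ge0$ with $p_1+p_2=1$, a bounded half-open interval $\Omega$, and a nondecreasing map $\pi:\Omega\to[0,1]$ such that the following holds for each $k\in\{1,2\}$. On a finite probability space, there is a martingale $(U_t,\cF_t)_{t=1}^{L+1}$ of continuous piecewise linear functions on $\Omega$ for which, with
\begin{equation}\label{murho}
U:=U_{L+1},\qquad d\mu:=|U'|\,dy,\qquad\rho(y):=\min_{1\le t\le L}|U_t(y)|,
\end{equation}
we have:
\begin{enumerate}[label=\textnormal{(\alph*)},parsep=0pt]
\item $\mu(\Omega)\le2$ and $\bE\,\mu(\Omega)\le2p_k$.
\item $K\,\bE\int_\Omega(\psi\circ\pi)\,U'\,dy=-\int_0^1\psi'\,D_k\phi\,dx$ for every $\psi\in C^1([0,1])$.
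\item For each $a\in(0,1]$ there is a deterministic set $S(a)\subseteq[0,1]$ of at most $6WL/a$ points, containing $0$ and $1$, such that $\rho(y)\le a$ for $\mu$-almost every $y$ with $\pi(y)\notin S(a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the parameterization \eqref{normalized}, and add to each layer a neuron equal to $1$ that carries the biases. The two input nodes are $h_1=x$ and $h_2=1$. Note that $D_kh_l$ equals $1$ for $l=k$ and $0$ otherwise. Each of the at most $2WL$ hidden neurons $v$ computes
\[
h_v=\sigma(g_v),\qquad g_v=\sum_wa_{vw}h_w,\qquad\sum_w|a_{vw}|\le1,
\]
where $w$ runs over the preceding layer. Also $\phi=K\sum_va_vh_v$ with $\sum_v|a_v|\le1$, where $v$ runs over the last hidden layer.

Choose $0=x_0<\dots<x_N=1$ so that on each cell $(x_{i-1},x_i)$ every $g_v$ is affine, and is either positive or nonpositive throughout. We call the cell active for $v$ in the first case and inactive in the second. Number the cells $1,\dots,N$, and add two exterior cells $0$ and $N+1$, which are always inactive. Let $u_v(i)$ and $\widetilde u_v(i)$ be the constant values of $D_kh_v$ and $D_kg_v$ on cell $i$, and let both be zero on the exterior cells. Then $\widetilde u_v=\sum_wa_{vw}u_w$. Moreover, $u_v=\widetilde u_v$ on active cells and $u_v=0$ on inactive cells.

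Consider a maximal run of consecutive inactive cells of $v$. We claim that it carries a probability distribution under which $\widetilde u_v$ has mean zero. If the run contains an exterior cell, take a point mass at an exterior cell of the run. Otherwise the run covers an interval $[z,z']\subset(0,1)$ with $g_v(z)=g_v(z')=0$, and the claim follows from
\[
\int_z^{z'}D_1g_v\,dx=0,\qquad\int_z^{z'}\frac{D_2g_v}{x^2}\,dx=-\Big[\frac{g_v}{x}\Big]_z^{z'}=0.
\]
Let $Y_v$ be the random map on $\{0,\dots,N+1\}$ that fixes the active cells and sends each run to a single one of its cells, drawn from this distribution. The map is nondecreasing, it sends exterior cells to exterior cells, and
\begin{equation}\label{collapse}
u_v=\bE\,[\widetilde u_v\circ Y_v].
\end{equation}

We now walk from the output to the input. Choose $v_1=v$ with probability $|a_v|$ and put $e_1=\sgn a_v$. Given $v_t$, draw a fresh copy $Y_t$ of $Y_{v_t}$. Independently, choose $v_{t+1}=w$ with probability $|a_{v_tw}|$ and put $e_{t+1}=e_t\sgn a_{v_tw}$. At each step, any leftover probability goes to a fixed node of the layer, with sign $0$. Let $p_k$ be the probability that $v_{L+1}$ is the input $h_k$. The law of the walk does not depend on $k$, so $p_1+p_2=1$. Let $\cF_t$ be generated by $(v_s,e_s)_{s\le t}$ and $(Y_s)_{s<t}$, and put
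\[
U_t:=e_t\,u_{v_t}\circ Y_{t-1}\circ\dots\circ Y_1 .
\]
By \eqref{collapse}, this is a martingale, and $K\,\bE\,U_t(i)$ is the value of $D_k\phi$ on cell $i$ for $1\le i\le N$. Extend $U_t$ from the integers to $\Omega=[0,N+1)$ by linear interpolation, and put $\pi(y)=x_{\lfloor y\rfloor}$.

On the integers, $U$ vanishes unless $v_{L+1}$ is the input $h_k$. In that case it is $e_{L+1}$ times the indicator of the preimage of $\{1,\dots,N\}$ under a nondecreasing map. This preimage is a set of consecutive cells, which proves (a). Part (b) is summation by parts, because $U$ vanishes on the exterior cells.

Starting the walk at a neuron $v$ shows in the same way that $\TV(u_v)\le2$. Let $S(a)$ consist of $0$, $1$ and all $x_i$ such that $|u_v(i+1)-u_v(i)|>a$ for some hidden neuron $v$. It has at most $2+4WL/a\le6WL/a$ points. Let $x_i\notin S(a)$, so that $1\le i<N$. If the cells $i$ and $i+1$ are active for all of $v_1,\dots,v_L$, then all $Y_t$ fix them, and so $\mu([i,i+1))=0$. Otherwise, let $t$ be the first time at which one of them is inactive. On these two cells $U_t=e_tu_{v_t}$. One of the two values is zero, and they differ by at most $a$. Hence $|U_t|\le a$ on $[i,i+1)$, which proves (c).
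\end{proof}

If $|U_t|$ is small on an interval, then the positive and negative parts of $U_t'$ nearly cancel on it. The difficulty is that different points see small values at different times $t$. The next lemma overcomes this at a cost that is polynomial in the number of times. It is a statement about martingales only, and the width does not enter it.

\begin{lemma}[Cancellation]\label{cancellation}
For each $\epsilon\in(0,1)$ there is $C_\epsilon>0$ with the following property. Let $(U_t,\cF_t)_{t=1}^{L+1}$ be a martingale of continuous piecewise linear functions on a bounded half-open interval $\Omega$, defined on a finite probability space. Use the notation \eqref{murho} and assume $\mu(\Omega)\le2$. Let $b\in(0,1]$ and $a=b(2L)^{-C_\epsilon}$. Then there is a random function $\chi:\Omega\to[0,1]$ such that
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item $\chi=0$ on $\{\rho>b\}$;
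\item $\bE\int_{\{\rho\le a\}}(1-\chi)\,d\mu\le\epsilon$;
\item $\big|\bE\int_\Omega\psi\chi\,U'\,dy\big|\le\epsilon\sup|\psi|+b\TV(\psi)$ for every deterministic $\psi$ of bounded variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/14$ and $\mu_t=\bE[\mu\mid\cF_t]$. The measure $\mu_t$ has mass at most $2$, and its density is at least $|U_t'|$. For an $\cF_t$-measurable set $I$ and a deterministic $\psi$, we have
\begin{equation}\label{tower}
\bE\,\mu(I)=\bE\,\mu_t(I),\qquad \bE\int_I\psi\,U'\,dy=\bE\int_I\psi\,U_t'\,dy.
\end{equation}

\textbf{Step 1}: Removing intervals at one scale. Fix $c\in(0,b]$. We maintain a family of disjoint half-open intervals, called pieces, starting with the single piece $\Omega$. At each time $t=1,\dots,L$, cut every piece $P$ into $\max\{1,\lceil\mu_t(P)/c\rceil\}$ half-open intervals of equal $\mu_t$-mass, using the leftmost possible cut points. Call these intervals blocks. Remove every block $I$ for which
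\begin{equation}\label{remove}
\sup_I|U_t|\le\eta\,\mu_t(I).
\end{equation}
The pieces at the next time are the maximal intervals of what is left. Let $Z_c$ be the union of all removed blocks. By \eqref{remove}, $\rho\le b$ on $Z_c$.

A block removed at time $t$ is $\cF_t$-measurable and has $\mu_t$-mass at most $c$. Comparing $\psi$ with one of its values on the block gives
\[
\Big|\int_I\psi\,U_t'\,dy\Big|\le2\eta\,\mu_t(I)\sup|\psi|+c\,\big(\sup_I\psi-\inf_I\psi\big).
\]
The removed blocks are disjoint. By \eqref{tower}, their masses at the times of removal have expected sum $\bE\,\mu(Z_c)\le2$. Therefore
\begin{equation}\label{balanced}
\Big|\bE\int_{Z_c}\psi\,U'\,dy\Big|\le4\eta\sup|\psi|+b\TV(\psi).
\end{equation}

Next we count the pieces. A piece consisting of one block either stays as it is or disappears. In any other piece, all blocks have mass greater than $c/2$, and removing $r\ge1$ of them creates at most $r+1\le2r$ new pieces. The expected number of removed blocks of mass greater than $c/2$ is at most $4/c$. So the expected number of distinct pieces that ever occur is at most $1+8/c\le9/c$.

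Call a piece $P$ thin at time $t$ if it is present at that time and $\mu_t(P)<\eta c$. Let $\Theta_c$ be the union of the pieces that are ever thin. Applying \eqref{tower} at the first time each piece is thin, we get
\begin{equation}\label{thin}
\bE\,\mu(\Theta_c)\le9\eta.
\end{equation}
If $y\notin Z_c\cup\Theta_c$, then at every time the block containing $y$ has mass between $\eta c$ and $c$, and it violates \eqref{remove}. Writing $\xi_t(y)=\mu_t(\Omega\cap(-\infty,y))$, we conclude that for every $t\le L$ there is a point $y'$ with
\begin{equation}\label{witness}
|\xi_t(y')-\xi_t(y)|\le c,\qquad|U_t(y')|>\eta^2c.
\end{equation}

\textbf{Step 2}: Counting the scales at which a point can survive. This step uses the standard fact that a set with holes at many scales has small measure. Put
\[
m=\lceil2/\eta^2\rceil,\qquad n=\big\lceil m^2\eta^{-1}\log(6L/\eta)\big\rceil,\qquad\ell_i=b\,m^{-2i},\qquad c_i=\ell_i/m.
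\]
Choose $C_\epsilon$ so that $m^{2n}\le(2L)^{C_\epsilon}$ for all $L$. Then $a\le\ell_n$.

Fix $t$ and condition on $\cF_t$. The map $\xi_t$ carries $\mu_t$ to Lebesgue measure on a subinterval of $[0,2]$. Since the density of $\mu_t$ is at least $|U_t'|$, we can write $U_t=G\circ\xi_t$ for a $1$-Lipschitz function $G$, which we extend to $\bR$ by constants. Let $\Gamma=\{|G|\le\ell_n\}$. The grid intervals of level $i$ are $[j\ell_i,(j+1)\ell_i)$, $j\in\bZ$, and each has $m^2$ children of level $i+1$. For $\xi\in\bR$ and $0\le i<n$, consider the grid interval of level $i$ that contains $\xi$. Call $i$ an \emph{edge level} of $\xi$ if $\xi$ lies in one of the first $m$ or last $m$ children of this interval. Call $i$ a \emph{porous level} of $\xi$ if some child of this interval misses $\Gamma$.

If $y\notin Z_{c_i}\cup\Theta_{c_i}$, then $i$ is an edge level or a porous level of $\xi_t(y)$. Indeed, suppose that it is not an edge level. Since $c_i=m\ell_{i+1}$, the point $\xi_t(y')$ from \eqref{witness} lies in the same grid interval of level $i$. At this point $|G|>\eta^2c_i\ge2\ell_{i+1}$. Hence $|G|>\ell_{i+1}\ge\ell_n$ on the whole child containing it.

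Now let $\xi$ be uniformly distributed on a grid interval of level $0$. The levels are edge levels independently, each with probability $2/m\le\eta^2$. So the probability of at least $\eta n$ edge levels is at most
\[
e^{-\eta n}\big(1+(e-1)\eta^2\big)^n\le e^{-\eta n/2}.
\]
Reveal the grid intervals containing $\xi$ one level at a time. At each porous level, the next interval misses $\Gamma$ with conditional probability at least $m^{-2}$. So the probability that $\xi$ lies in $\Gamma$ and has at least $\eta n$ porous levels is at most $(1-m^{-2})^{\eta n}$.

Let $X_t$ be the set of those $y$ for which $|U_t(y)|\le a$ and $\xi_t(y)$ has at least $2\eta n$ levels that are edge or porous. This set is $\cF_t$-measurable. The grid intervals of level $0$ that meet $[0,2]$ have total length at most $3$, and hence
\begin{equation}\label{exception}
\bE\,\mu(X_t)=\bE\,\mu_t(X_t)\le6e^{-\eta n/m^2}\le\eta/L.
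\end{equation}

\textbf{Step 3}: Averaging over the scales. Define $\chi=\frac1n\sum_{i=0}^{n-1}1_{Z_{c_i}}$. Property (i) was noted in Step 1, and (iii) follows from \eqref{balanced}. Suppose that $\rho(y)\le a$ and that $y$ lies in none of the sets $X_t$. Applying Step 2 at a time $t$ with $|U_t(y)|\le a$, we find
\[
1-\chi(y)\le2\eta+\frac1n\sum_{i=0}^{n-1}1_{\Theta_{c_i}}(y).
\]
By \eqref{thin} and \eqref{exception}, the expectation in (ii) is at most $4\eta+9\eta+\eta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Lower bound)]
Fix $\epsilon\in(0,1)$, to be chosen in terms of $f$, $J$ and $K$. Suppose that some $\phi\in\NN(W,L,K)$ satisfies
\begin{equation}\label{assume}
\|f-\phi\|_1\le c_0\big(WL^{C_\epsilon+1}\big)^{-2J},
\end{equation}
where $c_0>0$ is small in terms of $f$, $J$ and $\epsilon$. We will reach a contradiction. The implied constants below may depend on $f$, $J$ and $\epsilon$.

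Fix $k\in\{1,2\}$ and take the martingale of Proposition \ref{representation}. We regard functions on $[0,1]$ as functions on $\Omega$ by composing them with $\pi$, which does not increase their variation. For a possibly random function $F$ on $\Omega$, write $\langle F\rangle=\bE\int_\Omega F\,U'\,dy$.

\textbf{Step 1}: Choosing test functions. Let $u=D_kf$. Take a smooth function $s:[0,1]\to[-1,1]$, constant near each endpoint and depending only on $f$, $k$ and $\epsilon$, such that
\[
s(0)=\sgn u(0),\qquad s(1)=-\sgn u(1),\qquad\int_0^1s\,u'\,dx\ge V_k-\epsilon.
\]
Start with $a_0=R_0=1$, $\zeta_0=1$ and $\psi_0=s$. For $j=1,\dots,J$, define
\[
b_j=\min\Big\{a_{j-1},\frac{\epsilon}{1+\TV(\psi_{j-1})}\Big\},\qquad a_j=b_j(2L)^{-C_\epsilon},\qquad R_j=\frac{6WL}{a_j},\qquad\psi_j=s\zeta_j.
\]
Here $\zeta_j$ is obtained by mollifying the indicator of $\{x\in\bR:\dist(x,S(a_j))>2r_j\}$ at radius $r_j=\epsilon/(6R_j)$. The set $S(a_j)$ has at most $R_j$ points. So $\zeta_j$ takes values in $[0,1]$, vanishes near $S(a_j)$, and equals $1$ outside a set of measure $\epsilon$. Moreover $\|\psi_j'\|_\infty\lesssim R_j$ and $\|\psi_j''\|_\infty\lesssim R_j^2$. It follows that $1/b_j\lesssim R_{j-1}$, and by induction
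\begin{equation}\label{growth}
R_j\lesssim\big(WL^{C_\epsilon+1}\big)^j.
\end{equation}

Each $\psi_j'$ vanishes near $0$ and $1$. For $g=f-\phi$, integration by parts gives
\[
\int_0^1\psi_j'\,D_1g\,dx=-\int_0^1\psi_j''\,g\,dx,\qquad\int_0^1\psi_j'\,D_2g\,dx=\int_0^1(2\psi_j'+x\psi_j'')\,g\,dx.
\]
By \eqref{assume} and \eqref{growth}, these integrals are at most $\epsilon$ in absolute value when $c_0$ is small. We also have
\[
-\int_0^1\psi_j'\,u\,dx=\psi_j(0)u(0)-\psi_j(1)u(1)+\int_0^1\psi_j\,u'\,dx.
\]
Since $|u'|\le|f''|$, Proposition \ref{representation}(b) yields
\begin{equation}\label{tests}
K\langle\psi_0\rangle\ge2T_k-2\epsilon,\qquad K\langle\psi_j\rangle\ge V_k-(2+\|f''\|_\infty)\epsilon\quad(1\le j\le J).
\end{equation}

\textbf{Step 2}: Sorting the jumps into generations. For $1\le j\le J$, let $\chi_j$ be the function given by Lemma \ref{cancellation} with $b=b_j$. Put $\chi_0=1$ and $\chi_{J+1}=0$. The difference $\chi_j-\chi_{j+1}$ selects one generation of jumps, and we test that generation against $s(2\zeta_j-1)$. Thus we consider
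\[
\Psi:=\sum_{j=0}^J(\chi_j-\chi_{j+1})\,s\,(2\zeta_j-1)=2\sum_{j=0}^J(\chi_j-\chi_{j+1})\psi_j-\psi_0 .
\]
By (iii) and the choice of $b_{j+1}$, we have $|\langle\chi_{j+1}\psi_j\rangle|\le2\epsilon$. For $j\ge1$, the function $\psi_j$ vanishes on $S(a_j)$. Proposition \ref{representation}(c) and (ii) therefore give $|\langle(1-\chi_j)\psi_j\rangle|\le\epsilon$, which also holds for $j=0$. Hence
\begin{equation}\label{below}
\langle\Psi\rangle\ge\langle\psi_0\rangle+2\sum_{j=1}^J\langle\psi_j\rangle-6(J+1)\epsilon.
\end{equation}

On the other hand, $|s(2\zeta_j-1)|\le1$ and the differences $\chi_j-\chi_{j+1}$ sum to one, so
\[
|\Psi|\le\sum_{j=0}^J|\chi_j-\chi_{j+1}|=1+2\sum_{j=1}^{J-1}\sigma(\chi_{j+1}-\chi_j).
\]
Since $b_{j+1}\le a_j$, property (i) shows that $\sigma(\chi_{j+1}-\chi_j)\le(1-\chi_j)1_{\{\rho\le a_j\}}$. By (ii) and Proposition \ref{representation}(a),
\begin{equation}\label{above}
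\langle\Psi\rangle\le\bE\int_\Omega|\Psi|\,d\mu\le2p_k+2J\epsilon.
\end{equation}

\textbf{Step 3}: Adding the two budgets. Combining \eqref{tests}, \eqref{below} and \eqref{above}, we obtain
\begin{equation}\label{budget}
Kp_k\ge T_k+JV_k-C_2\epsilon,
\end{equation}
where $C_2=(J+1)(2+\|f''\|_\infty+4K)$ does not depend on $\epsilon$. Summing over $k=1,2$ gives $K\ge T+JV-2C_2\epsilon$. This contradicts $K<T+JV$ when $\epsilon$ is small. So \eqref{assume} fails for every $\phi\in\NN(W,L,K)$, and the theorem holds with $C=2J(C_\epsilon+1)$.
\end{proof}

\subsection{Extensions}

The thresholds remain exact for some multivariate targets.

\begin{corollary}\label{multi}
Let $d\in\bN$, $K\ge3d$ and $J=\lfloor K/(3d)\rfloor$. For networks with $d$ inputs and all sufficiently large $W$ and $L$,
\[
W^{-2J}L^{-C}\lesssim\inf_{\phi\in\NN(W,L,K)}\big\|x_1^2+\dots+x_d^2-\phi\big\|_{L^\infty([0,1]^d)}\lesssim(WL)^{-2J}.
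\]
\end{corollary}

\begin{proof}
For the upper bound, place side by side $d$ networks for $x^2$, each of width $\lfloor W/d\rfloor$ and normalized as in \eqref{normalized} with budget $3J$, and add their outputs. For the lower bound, note that $x\mapsto\phi(x,\dots,x)$ belongs to $\NN(W,L,K)$. Apply Theorem \ref{main}(2) to $f(x)=d\,x^2$, for which $T=V=3d$.
\end{proof}

Biases are often left out of the norm, as in \cite{savarese}. In that setting we can determine the order for every smooth function. Let $\NN_0(W,L,K)$ be the class defined by $\prod_{\ell=0}^L\|A_\ell\|\le K$, with arbitrary biases in all layers including the output. Recall that $V_1=\|f''\|_1$ and $T_1=\frac12(|f'(0)|+\|f''\|_1+|f'(1)|)$.

\begin{theorem}\label{free}
Let $f\in C^\infty([0,1])$ be any function that is not affine. Let $K\ge T_1$ and $J=1+\lfloor (K-T_1)/V_1\rfloor$. Then \eqref{twosided} holds for the class $\NN_0(W,L,K)$, for $1\le p\le\infty$ and all sufficiently large $W$ and $L$.
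\end{theorem}

\begin{proof}
By homogeneity, we may assume $\|A_L\|\le K$ and $\|A_\ell\|\le1$ for $\ell<L$. Since $D_1$ annihilates constants, the proof of Proposition \ref{representation} applies with $k=1$, without the constant neurons, and with $p_1=1$. So \eqref{assume} implies \eqref{budget} with $k=1$ and $p_1=1$. As $K<T_1+JV_1$, the lower bound follows.

For the upper bound, redefine $\cost(1)=0$. Proposition \ref{program} then holds for $\NN_0$, because neurons of cost zero are constant and can be absorbed into the biases. The slopes of $\Pi f$ are averages of $f'$ over consecutive cells. Hence the jumps of $(\Pi f)'1_{(0,1)}$, which sum to zero, have total absolute value at most $2T_1$. Pair positive with negative jumps so that each pairing exhausts at least one node. This writes $(\Pi f)'$ as a sum of at most $M+1$ terms $c\,1_{(z,z')}$ with $\sum|c|\le T_1$. Each such indicator is the derivative of $-\sigma(z'-z-\sigma(x-z))$, which costs $1$. So $\Pi f$ has a program of breadth $M+1$ and cost at most $T_1$.

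We approximate \eqref{taylor} by the same expressions as before. No cost increases, and the four functions $y$ of the quadratic term now cost $M\sum_i|f''(z_i)|=M^2V_1+O(M)$ together. The total is at most $T_1+(J-1)(1-1/m)V_1+O(1/M)$ for $J\ge2$, and at most $T_1$ for $J=1$. When $M$ is a large constant multiple of $m$, this does not exceed $T_1+(J-1)V_1\le K$.
\end{proof}

\section{Application to machine learning}\label{sec:app}

The thresholds also appear when the norm is chosen by a learning algorithm. Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$, and suppose that the values $f(X_i)$ are observed without noise. Let $\widehat\theta_n$ minimize
\begin{equation}\label{erm}
\cL_n(\phi_\theta)+\lambda\kappa(\theta),\qquad\cL_n(\phi):=\frac1n\sum_{i=1}^n\big(\phi(X_i)-f(X_i)\big)^2,
\end{equation}
over all networks of width $W$ and depth $L$, up to a deterministic tolerance $\epsilon_{opt}$. This is the estimator of \cite[Corollary 4.3]{jwy}, without the bound on the output imposed there. We use the same penalty level $\lambda\asymp n^{-1/2}$.

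\begin{theorem}\label{regression}
Let $f$ be as in Corollary \ref{exact}. Let $\omega>0$ with $1/(8\omega)\notin\bN$, and put $J=\lceil1/(8\omega)\rceil$. There is $c>0$ such that, if
\[
\lambda\asymp n^{-1/2},\qquad W\asymp n^\omega,\qquad c\le L\le n^{o(1)},\qquad\epsilon_{opt}=o(\lambda),
\]
then $\kappa(\widehat\theta_n)\to B+JV$ in probability. For $f(x)=x^2$, the limit is $3\lceil1/(8\omega)\rceil$.
\end{theorem}

\begin{proof}
Write $K_J=B+JV$ and $\widehat\phi=\phi_{\widehat\theta_n}$. By the choice of $J$, we have $4(J-1)\omega<\frac12<4J\omega$. Theorem \ref{main}(1) provides a network of norm at most $K_J$ with empirical risk $O(W^{-4J})=o(\lambda)$. Comparing with it in \eqref{erm} gives, for every sample,
\[
\cL_n(\widehat\phi)+\lambda\kappa(\widehat\theta_n)\le\lambda\big(K_J+o(1)\big).
\]
Hence $\kappa(\widehat\theta_n)\le K_J+o(1)$ and $\cL_n(\widehat\phi)\lesssim n^{-1/2}$.

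On $[0,1]$, both $|\widehat\phi|$ and $|\widehat\phi'|$ are at most $\kappa(\widehat\theta_n)$. So $(\widehat\phi-f)^2$ has a bounded Lipschitz constant. If $F_n$ is the empirical distribution function, integration by parts gives
\[
\bE\,\|\widehat\phi-f\|_2^2\lesssim n^{-1/2}+\bE\int_0^1|F_n(x)-x|\,dx\lesssim n^{-1/2}.
\]
Fix $\delta\in(0,K_J)$, and note that $K_J=T+(J-1)V$. On the event $\kappa(\widehat\theta_n)\le K_J-\delta$, Theorem \ref{main}(2) with $J-1$ in place of $J$ shows that $\|\widehat\phi-f\|_2^2\ge n^{-4(J-1)\omega-o(1)}$. By Markov's inequality, the probability of this event tends to zero.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

We have determined the order in the width at which norm constrained ReLU networks approximate the square function and other smooth targets. The order is an even integer that increases at equally spaced values of the budget. In particular, the shallow network of \cite[Lemma 3.3]{jwy} is optimal in two respects. No norm below $3$ gives convergence at all, and at depth $W^{o(1)}$ no norm below $6$ gives a higher order. The following questions remain open.
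\begin{itemize}[parsep=0pt]
\item The powers of $L$ in \eqref{twosided} do not match, and our constant $C$ grows as $K$ approaches the next threshold. We therefore do not determine the exponent when the depth is a power of the width or larger. Is the error $(WL)^{-2J+o(1)}$ in this range as well?
\item For the constraint $\kappa$ and a general target, the thresholds in Theorem \ref{main} may differ by up to one step. Theorem \ref{free} shows that this gap comes from the biases. It would be interesting to close it.
\item In several variables, our lower bound applies only along lines. Exact thresholds for targets such as the product $xy$ may require an argument that charges several directions at once.
\end{itemize}

\end{document}
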